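\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Tbb}{\mathbb{T}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\eye}{\mathbb{I}}
\newcommand{\kk}{\Bbbk}
\newcommand{\Hk}{\mathscr{H}_{\Bbbk}}
\newcommand{\Es}{\mathscr{E}}
\newcommand{\Qs}{\mathscr{Q}}
\newcommand{\Lone}{\mathscr{L}^1}
\newcommand{\Linf}{\mathscr{L}^\infty}
\newcommand{\Lu}[1]{\mathrm{L}^{u}_{#1}}
\newcommand{\Ok}{\mathrm{O}^{u}_{\Bbbk}}
\newcommand{\drm}{\,\mathrm{d}}
\newcommand{\irm}{\mathrm{i}}
\newcommand{\Srm}{\mathrm{S}}
\newcommand{\Drm}{\mathrm{D}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
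\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{\LARGE The Realization of Output Kernels in Kernel-Based System Identification}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In kernel-based system identification, the kernel and the input affect the fitted output only through the output kernel. Integrable kernels are known to form a proper subclass of the stable kernels, and diagonally square root integrable (DSRI) kernels form a still smaller class. This paper asks whether these differences remain visible in the output kernel when the bounded input can be chosen freely. We show that, for almost every two-sided random binary input, each Mercer kernel on a compact set of observation times is the output kernel of a stable kernel. For such inputs, realizing a positive semidefinite $n\times n$ matrix with diagonal at most one requires, in the worst case, a kernel with $L^1$ norm of exact order $\sqrt{\log n}$. No input bounded by one improves this order. On the unit interval, the Mercer kernels whose feature maps have a given concave modulus of continuity $\omega$ are all output kernels of integrable kernels if and only if
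$\int_1^\infty\omega(x^{-2})\,\omega(e^{-x^2})\drm x<\infty$.
For DSRI kernels, the exact condition is $\int_1^\infty\omega(x^{-2})\drm x<\infty$. In particular, there are a stable continuous-time kernel and a binary input whose fitted outputs no integrable kernel can reproduce for all data, whatever bounded input and regularization weight it uses.
\end{abstract}

\section{Introduction}\label{sec:intro}
Regularization in a reproducing kernel Hilbert space (RKHS) \cite{aronszajn} has become a standard way of estimating an impulse response from input-output records. The approach originates in \cite{pdn} and is surveyed in \cite{survey}. The user selects a kernel on the time axis, and convolving it with the input in both arguments gives a second kernel, called the \emph{output kernel}. The coefficients of the estimate, the fitted output and the Gaussian marginal likelihood depend on the kernel and the input only through this object.

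Which kernels should be allowed has been studied at length. The stable kernels, whose RKHSs contain only integrable functions, are characterized in \cite{carmeli,dinuzzo} and examined further in \cite{bp-found}. Khosravi and Smith \cite{ks-exist} prove that an integrable kernel and a bounded input make the convolution operators continuous. They construct the representers of these operators, whose Gram matrix is the output kernel matrix, and deduce that the estimate exists and is unique. Bisiacco and Pillonetto show that a stable kernel need not be integrable, both in discrete time \cite{bp-disc} and in continuous time \cite{bp-cont}. In \cite{ks-dsri}, the diagonally square root integrable (DSRI) kernels are identified as the covariances of almost surely stable Gaussian impulse responses, and are shown to form a proper subclass of the integrable kernels. More recent work treats non-Gaussian priors \cite{pb-compat} and Sobolev descriptions of stable RKHSs \cite{fang}. The separations between these classes concern the kernels themselves. Many pairs of a kernel and an input share one output kernel on a given observation window, so they do not tell us whether the integrability hypothesis of \cite{ks-exist} excludes any model of the output.

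This paper shows that it does, and determines when. For a class of inputs that we call rich, which contains almost every two-sided random binary signal, stable kernels realize every Mercer kernel on a compact observation set (Theorem~\ref{thm:stable}). For $n$ observation times and normalized data, the worst-case costs of a stable, an integrable and a DSRI realization have the exact orders $1$, $\sqrt{\log n}$ and $n$ (Theorems~\ref{thm:stable} and~\ref{thm:finite}). Our main result, Theorem~\ref{thm:main}, decides for every concave modulus of continuity whether all Mercer kernels on $[0,1]$ with that modulus have an integrable realization. The integrand of the test is the product of two classical ones. The first occurs in Bernstein's condition for absolute convergence of Fourier series \cite{kahane}, and the second in Fernique's condition for continuity of Gaussian processes \cite{fernique}. Bernstein's condition alone is the test for DSRI kernels. The constructions need a rich input, while the lower bounds and impossibility results hold for all bounded inputs.

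The closest earlier work known to us lies outside system identification. In discrete time, we seek a factorization $Q=UKU^{\mathsf T}$ with $|U_{is}|\le1$ and $K$ positive semidefinite. If $K$ must be diagonal, this means writing $Q$ as a Gram matrix of uniformly bounded functions. That problem is studied, for the off-diagonal entries, in \cite{kashin,ammn}, and its optimal cost has order $\log n$. General summable $K$ cannot be reduced to this case by a rank-one decomposition at comparable cost \cite{bms,balan}, and we find that the answer is indeed different. Our proofs use several classical tools: the Gaussian embedding of Hilbert space in $L^1$ from the theory of Grothendieck's inequality \cite{pisier}, random projections as in \cite{jl}, Chevet's inequality and chaining \cite{lt}, and the dyadic Fourier blocks behind Bernstein's theorem \cite{kahane}.

\section{Notation and Preliminaries}\label{sec:notation}
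The time axis $\Tbb$ is $\Zbb_+$ or $\Rbb_+$. Integrals without limits are taken over $\Tbb$, and are sums when $\Tbb=\Zbb_+$. We write $\Lone$ for the integrable functions on $\Tbb$, and $\Linf$ for the bounded Borel functions on $\Tbb\cup(-\Tbb)$. As in \cite{ks-exist}, inputs are therefore defined for negative times too. For $u\in\Linf$, $\tau\in\Tbb$ and $g\in\Lone$, we put $\Lu{\tau}(g)=\int g(s)u(\tau-s)\drm s$. The observation set $I$ is a nonempty compact subset of $\Tbb$. The identity operator is $\eye$, Hilbert spaces are real, and $\kappa=\sqrt{\pi/2}$.

A \emph{Mercer kernel} is a continuous, symmetric, positive semidefinite function of two variables. A continuous map $\Phi$ from $I$ to a Hilbert space $\Es$ defines the Mercer kernel $Q_\Phi(\tau,\sigma)=\inner{\Phi(\tau)}{\Phi(\sigma)}$, and every Mercer kernel on $I$ has such a \emph{feature map} \cite{aronszajn}. Let $\|\Phi\|_\infty=\max_{\tau\in I}\|\Phi(\tau)\|$. When $\dim\Es<\infty$ and $\gamma$ is a standard Gaussian vector in $\Es$, we set
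\[
w(\Phi)=\Ebb\max_{\tau\in I}|\inner{\gamma}{\Phi(\tau)}|.
\]
We use the following facts about Gaussian vectors; see \cite[Ch.~3]{lt} and \cite{blm}. For $h\in\Es$, one has $\Ebb|\inner{\gamma}{h}|=\|h\|/\kappa$. With $m=\dim\Es$, one has $\Ebb\|\gamma\|\le\sqrt m$ and $\Pbb(\|\gamma\|>\sqrt m+t)\le e^{-t^2/2}$ for $t\ge0$. Moreover,
\begin{equation}\label{eqn:max}
\Ebb\max_{i\le N}|\inner{\gamma}{h_i}|\le\sqrt{2\ln(2N)}\,\max_{i\le N}\|h_i\|.
\end{equation}
Let $G:\Es\to\Rbb^d$ have independent standard Gaussian entries, and let $Z=\|G\Phi\|_\infty$. The Chevet--Gordon inequality and the Gaussian Poincar\'e inequality give, respectively,
\begin{equation}\label{eqn:chevet}
\Ebb Z\le\sqrt d\,\|\Phi\|_\infty+w(\Phi),\qquad \operatorname{Var}Z\le\|\Phi\|_\infty^2.
\end{equation}
Finally, the mean of an integrable finite-dimensional random vector is a convex combination of finitely many of its values.

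\section{Output Kernels in System Identification}\label{sec:problem}
Let $\kk$ be a Mercer kernel on $\Tbb$, with RKHS $\Hk$ and sections $\kk_t=\kk(t,\cdot)$. We compare three classes of kernels, each with a measure of size that scales linearly with the kernel.

\begin{definition}[\cite{survey,ks-dsri}]
The kernel $\kk$ is \emph{stable} if $\Hk\subseteq\Lone$. Put
\[
\|\kk\|_{\Srm}=\sup_{\|g\|_{\Hk}\le1}\|g\|_1^2,\qquad
\|\kk\|_1=\iint|\kk(s,t)|\drm s\drm t,\qquad
\|\kk\|_{\Drm}=\Big(\int\kk(t,t)^{1/2}\drm t\Big)^2 .
\]
The kernel is \emph{integrable} if $\|\kk\|_1<\infty$, and \emph{DSRI} if $\|\kk\|_{\Drm}<\infty$.
\end{definition}

Integrable kernels are stable \cite{survey}. For a stable kernel, the closed graph theorem gives $\|\kk\|_{\Srm}<\infty$, as observed in \cite{carmeli}. Hence the continuity of $\Lu{\tau}$ on $\Hk$, established in \cite{ks-exist} for integrable kernels, holds for every stable kernel and every $u\in\Linf$. By the reproducing property, the representer $\varphi_\tau\in\Hk$ of $\Lu{\tau}$ is
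\begin{equation}\label{eqn:phi}
\varphi_\tau(t)=\int\kk(t,s)u(\tau-s)\drm s .
\end{equation}
The \emph{output kernel} of the pair $(\kk,u)$ is
\begin{equation}\label{eqn:O}
\Ok(\tau,\sigma)=\inner{\varphi_\tau}{\varphi_\sigma}_{\Hk}
=\int u(\tau-t)\Big(\int\kk(t,s)u(\sigma-s)\drm s\Big)\drm t .
\end{equation}
For $g\in\Hk$, the choice $u(-s)=\sgn g(s)$ gives $\|g\|_1^2=\inner{\varphi_0}{g}^2\le\|\kk\|_1\|g\|_{\Hk}^2$. Together with $\kk(s,t)^2\le\kk(s,s)\kk(t,t)$, this shows that
\begin{equation}\label{eqn:order}
\|\kk\|_{\Srm}\le\|\kk\|_1\le\|\kk\|_{\Drm}.
\end{equation}
The role of the output kernel comes from the following known result.

\begin{theorem}[Representer Theorem, \cite{survey,ks-exist}]\label{thm:rep}
Let $\kk$ be stable, $u\in\Linf$ and $\lambda>0$. Let $y\in\Rbb^n$ contain the outputs measured at $t_1,\dots,t_n$. The functional $\sum_{i}(\Lu{t_i}(g)-y_i)^2+\lambda\|g\|_{\Hk}^2$ has the unique minimizer $g^\star=\sum_ic_i\varphi_{t_i}$ in $\Hk$, where $c=\big([\Ok(t_i,t_j)]_{i,j}+\lambda\eye\big)^{-1}y$.
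\end{theorem}

The \emph{fitted output} is therefore
\begin{equation}\label{eqn:fit}
\hat y(\tau)=\Lu{\tau}(g^\star)=\sum_{i=1}^nc_i\,\Ok(\tau,t_i),
\end{equation}
which is ridge regression in time with the kernel $\Ok$. This regression kernel is always of Mercer type.

\begin{lemma}\label{lem:cont}
If $\kk$ is stable and $u\in\Linf$, then $\Ok$ is a Mercer kernel.
\end{lemma}
\begin{proof}
See Appendix~\ref{apn:cont}.
\end{proof}

This raises the converse question: \emph{which Mercer kernels are output kernels, and does the answer change when $\kk$ must be integrable?}

\begin{definition}
Let $Q$ be a Mercer kernel on $I$. A stable kernel $\kk$ and an input $u\in\Linf$ \emph{realize} $Q$ if $\Ok=Q$ on $I\times I$. For $\|u\|_\infty\le1$ and $\bullet\in\{\Srm,1,\Drm\}$, the \emph{realization cost} is
\[
\nu^u_\bullet(Q)=\inf\{\|\kk\|_\bullet:(\kk,u)\text{ realizes }Q\}\in[0,\infty].
\]
We define $\nu^u_{1,\delta}(Q)$ like $\nu^u_1(Q)$, but require only $|\Ok-Q|\le\delta$ on $I\times I$.
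\end{definition}

The pairs $(\kk,u)$ and $(a^2\kk,u/a)$ have the same output kernel for $a>0$. Thus the normalization $\|u\|_\infty\le1$ does not affect realizability, and neither does multiplying $Q$ by a positive constant.

\section{Realization of Output Kernels}\label{sec:real}
Our constructions work for any input whose past is sufficiently varied.

\begin{definition}
An input $u$ with $\|u\|_\infty\le1$ is \emph{rich} if the following holds. For every compact $I\subset\Tbb$, every continuous $a:I\to[-1,1]$ and all $\varepsilon,S>0$, there is a continuous, compactly supported $b:\Tbb\to\Rbb$ that vanishes on $[0,S]$ and satisfies
\[
\|b\|_1\le1,\qquad \max_{\tau\in I}|\Lu{\tau}(b)-a(\tau)|\le\varepsilon .
\]
\end{definition}

By the \emph{random binary input} we mean a sequence of independent symmetric signs indexed by $\Zbb$ in discrete time. In continuous time, we mean a $\pm1$-valued signal that switches at the points of a homogeneous Poisson process on $\Rbb$.

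\begin{lemma}\label{lem:rich}
The random binary input is almost surely rich.
\end{lemma}
\begin{proof}
See Appendix~\ref{apn:rich}.
\end{proof}

The next two lemmas provide the upper bounds.

\begin{lemma}\label{lem:lift}
Let $u$ be rich, let $\Phi:I\to\Es$ be continuous, and let $\varepsilon,S>0$. There is a continuous $x:\Tbb\to\Es$, vanishing on $[0,S]$, such that
\begin{equation}\label{eqn:lift}
\int|\inner{x(s)}{h}|\drm s\le(1+\varepsilon)\|\Phi\|_\infty\|h\|,\qquad
\Lu{\tau}\big(\inner{x(\cdot)}{h}\big)=\inner{\Phi(\tau)}{h},
\end{equation}
for all $h\in\Es$ and $\tau\in I$. The kernel $\kk(s,t)=\inner{x(s)}{x(t)}$ satisfies $\|\kk\|_{\Srm}\le(1+\varepsilon)^2\|\Phi\|_\infty^2$, and $(\kk,u)$ realizes $Q_\Phi$.
\end{lemma}
\begin{proof}
See Appendix~\ref{apn:lift}.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $u$ be rich and let $Q$ be a Mercer kernel on $I$. Suppose that $Q=\sum_mQ_{\Psi_m}$ pointwise, where the sum is countable and $\Psi_m$ is a continuous map into a Hilbert space of dimension at most $d_m<\infty$. With $R_m=\|\Psi_m\|_\infty$, we have
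\begin{align}
\nu^u_{\Drm}(Q)&\le2\Big(\sum_m\sqrt{d_m}\,R_m\Big)^2,\label{eqn:sumD}\\
\nu^u_1(Q)&\le2\sum_m\sqrt{d_m}\,R_m^2,\label{eqn:sumrank}\\
\nu^u_1(Q)&\le18\sum_mR_m\,w(\Psi_m).\label{eqn:sumwidth}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{apn:sum}.
\end{proof}

The lower bounds for integrable kernels rest on one property of their representers. By \eqref{eqn:phi}, all of them lie under a single integrable envelope:
\begin{equation}\label{eqn:envelope}
\sup_\tau|\varphi_\tau(t)|\le\int|\kk(t,s)|\drm s\qquad\text{whenever }\|u\|_\infty\le1 .
\end{equation}
The following lemma transfers this property to any feature map of the output kernel.

\begin{lemma}\label{lem:obst}
Let $\Phi:I\to\Es$ be continuous, and let $(\kk,u)$ realize $Q_\Phi$ with $\|u\|_\infty\le1$. There is a continuous $\psi:\Tbb\to\Es$ such that, for all $h\in\Es$ and $\tau\in I$, we have $\inner{\psi(\cdot)}{h}\in\Lone$ and
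\begin{equation}\label{eqn:psi}
\int\inner{\psi(s)}{h}\,u(\tau-s)\drm s=\inner{\Phi(\tau)}{h}.
\end{equation}
Furthermore,
\begin{equation}\label{eqn:psibounds}
\int\max_{\tau\in I}|\inner{\psi(t)}{\Phi(\tau)}|\drm t\le\|\kk\|_1,\qquad
\int\|\psi(t)\|\drm t\le\|\kk\|_{\Drm}^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{apn:obst}.
\end{proof}

We first settle the stable case.

\begin{theorem}[Stable Realization]\label{thm:stable}
Let $u$ be rich and let $I\subset\Tbb$ be compact. The output kernels on $I$ of the stable kernels are exactly the Mercer kernels on $I$. For each such kernel $Q$, one has $\nu^u_{\Srm}(Q)=\max_{\tau\in I}Q(\tau,\tau)$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:cont} and~\ref{lem:lift} give the first claim and the upper bound on the cost. The lower bound holds because $\Ok(\tau,\tau)$ is the squared norm of $\Lu{\tau}$ on $\Hk$, which is at most $\|\kk\|_{\Srm}$.
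\end{proof}

For the two smaller classes, the cost grows with the number of observation times. For integrable kernels, we also determine the cost of an approximate realization.

\begin{theorem}[Cost of Output Kernel Matrices]\label{thm:finite}
Let $I\subset\Tbb$ have $n\ge2$ points, and let $Q$ range over the positive semidefinite matrices indexed by $I$ with diagonal entries at most one. If $u$ is rich, then
\begin{gather}
\sqrt{\lfloor\log_2n\rfloor}\le\sup_Q\nu^u_1(Q)\le26\sqrt{\ln(2n)},\label{eqn:f1}\\
n\le\sup_Q\nu^u_{\Drm}(Q)\le2n.\label{eqn:f2}
\end{gather}
If also $0<\delta\le1/16$ and $n\ge\delta^{-1/4}$, then
\begin{equation}\label{eqn:f3}
\tfrac12\sqrt{\lfloor\log_{16}(1/\delta)\rfloor}\le\sup_Q\nu^u_{1,\delta}(Q)\le17\sqrt{\ln(1/\delta)}.
\end{equation}
Each lower bound holds for every $u$ with $\|u\|_\infty\le1$, and is witnessed by a matrix $Q$ that does not depend on $u$.
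\end{theorem}
\begin{proof}
\textbf{Upper bounds:} Write $Q=Q_\Phi$ with $\Phi:I\to\Rbb^n$ and $\|\Phi\|_\infty\le1$. Then \eqref{eqn:sumwidth} and \eqref{eqn:max} give the upper bound in \eqref{eqn:f1}, and \eqref{eqn:sumD} gives the one in \eqref{eqn:f2}.

For \eqref{eqn:f3}, let $d=\lceil4\ln(1/\delta)\rceil\ge8$, and let $G$ be a $d\times n$ standard Gaussian matrix. The vectors $Y_\tau=G\Phi(\tau)/\sqrt d$ satisfy $\Ebb\inner{Y_\tau}{Y_\sigma}=Q(\tau,\sigma)$. Let $\bar Y_\tau$ be the nearest point to $Y_\tau$ in the centered ball of radius $2$. Since $\Pbb(\|Y_\tau\|>2+t)\le e^{-d(1+t)^2/2}$, we have
\[
\Ebb\|Y_\tau-\bar Y_\tau\|^2\le e^{-d/2}\int_0^\infty2te^{-dt^2/2}\drm t=\frac2d\,e^{-d/2}.
\]
Also, $\Ebb\|\bar Y_\tau\|^2\le\Ebb\|Y_\tau\|^2\le1$. Hence the entries of $\bar Q(\tau,\sigma)=\Ebb\inner{\bar Y_\tau}{\bar Y_\sigma}$ differ from those of $Q$ by at most $2\sqrt{2/d}\,e^{-d/4}\le\delta$. The matrix $\bar Q$ is a finite convex combination of Gram matrices of vectors in $\Rbb^d$ with norm at most $2$. Therefore, \eqref{eqn:sumrank} gives $\nu_1^u(\bar Q)\le8\sqrt d\le17\sqrt{\ln(1/\delta)}$.

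\textbf{Lower bounds:} Let $\|u\|_\infty\le1$. For any stable kernel, we have
\begin{equation}\label{eqn:l1low}
\|\varphi_\tau\|_1\ge\Lu{\tau}(\varphi_\tau)=\Ok(\tau,\tau).
\end{equation}
If $(\kk,u)$ realizes the identity matrix, then the $\varphi_\tau$, $\tau\in I$, are orthonormal. Bessel's inequality gives
\[
\kk(t,t)\ge\sum_{\tau\in I}\varphi_\tau(t)^2\ge\frac1n\Big(\sum_{\tau\in I}|\varphi_\tau(t)|\Big)^2 .
\]
With \eqref{eqn:l1low}, this yields $\|\kk\|_{\Drm}\ge n$.

Next, let $d\ge1$ satisfy $2^d\le n$. Consider the unit vectors $e_1,\dots,e_d$ of $\Rbb^d$ and the vectors $z/\sqrt d$, where $z\in\{\pm1\}^d$ and $z_1=1$. This list has $d+2^{d-1}\le n$ members. Assign them to distinct points of $I$, assign $e_1$ to the remaining points, and let $Q$ be the Gram matrix. Suppose that $\kk$ is integrable and that $|\Ok-Q|\le\delta$ on $I\times I$, where $\delta\ge0$. Denote by $f_i$ and $f_z$ the representers at the times assigned to $e_i$ and $z/\sqrt d$, and put
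\[
r_z=f_z-\frac1{\sqrt d}\sum_{i=1}^dz_if_i .
\]
The coefficient vector of this combination is a null vector of $Q$, and its $\ell^1$ norm is $1+\sqrt d\le2\sqrt d$. Thus $\|r_z\|_{\Hk}^2\le4d\delta$, and \eqref{eqn:order} gives $\|r_z\|_1\le2(d\delta\|\kk\|_1)^{1/2}$. For each $t$, it follows from \eqref{eqn:envelope} that
\[
\frac1{\sqrt d}\sum_i|f_i(t)|=\max_z|f_z(t)-r_z(t)|\le\int|\kk(t,s)|\drm s+\sum_z|r_z(t)| .
\]
Integrating in $t$ and using \eqref{eqn:l1low}, we obtain
\begin{equation}\label{eqn:cube}
(1-\delta)\sqrt d\le\|\kk\|_1+2^d\big(d\delta\|\kk\|_1\big)^{1/2}.
\end{equation}
The choice $\delta=0$, $d=\lfloor\log_2n\rfloor$ proves \eqref{eqn:f1}. For \eqref{eqn:f3}, take $d=\lfloor\log_{16}(1/\delta)\rfloor$, so that $2^d\le n$ and $\delta\le16^{-d}$. If $\|\kk\|_1\le\sqrt d/2$, then dividing \eqref{eqn:cube} by $\sqrt d$ gives $15/16\le1/2+2^{-d}d^{1/4}/\sqrt2<0.86$, which is impossible.
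\end{proof}

\section{Integral Tests for Realizability}\label{sec:tests}
In this section, $\Tbb=\Rbb_+$ and $I=[0,1]$. A \emph{modulus} is a nonzero, continuous, concave and nondecreasing function $\omega:[0,1]\to\Rbb_+$ with $\omega(0)=0$. We denote by $\Qs_\omega$ the set of Mercer kernels $Q=Q_\Phi$ on $[0,1]$ such that
\[
\|\Phi(\tau)-\Phi(\sigma)\|^2=Q(\tau,\tau)-2Q(\tau,\sigma)+Q(\sigma,\sigma)\le\omega(|\tau-\sigma|)^2,\qquad\tau,\sigma\in[0,1].
\]
We now come to the main theorem.

\begin{theorem}[Integrable and DSRI Realization]\label{thm:main}
Let $\omega$ be a modulus.\\
\emph{i)} If
\begin{equation}\label{eqn:test1}
\int_1^\infty\omega(x^{-2})\,\omega(e^{-x^2})\drm x<\infty,
\end{equation}
then, for every rich input, each $Q\in\Qs_\omega$ is realized by an integrable kernel. If \eqref{eqn:test1} fails, then some $Q\in\Qs_\omega$ is not realized by any integrable kernel with any bounded input.\\
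\emph{ii)} Both statements hold for DSRI kernels when \eqref{eqn:test1} is replaced by
\begin{equation}\label{eqn:test2}
\int_1^\infty\omega(x^{-2})\drm x<\infty .
\end{equation}
\end{theorem}
\begin{proof}
Put $\omega_j=\omega(2^{-j})$. For $2^j\le x^2\le2^{j+1}$, we have $\omega_{j+2}\le\omega(x^{-2})\le\omega_j$ and $\omega_{2^{j+2}}\le\omega(e^{-x^2})\le\omega_{2^j}$. Hence \eqref{eqn:test1} and \eqref{eqn:test2} are equivalent, respectively, to the finiteness of
\[
\Sigma_1=\sum_{j\ge0}2^{j/2}\omega_j\,\omega_{2^j}
\qquad\text{and}\qquad
\Sigma_{\Drm}=\sum_{j\ge0}2^{j/2}\omega_j .
\]

\textbf{Part I (sufficiency):} Let $u$ be rich and $Q=Q_\Phi\in\Qs_\omega$. Consider the grids $\Gamma_j=\{l2^{-j}:0\le l<2^j\}$, and let $P_j$ be the orthogonal projection onto the span of $\Phi(\Gamma_j)$. These projections increase with $j$, the rank of $P_j$ is at most $2^j$, and $\|(\eye-P_j)\Phi\|_\infty\le\omega_j$. Consequently, for any integers $0=j_0<j_1<\cdots$, we have
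\begin{equation}\label{eqn:blocks}
Q=Q_{P_0\Phi}+\sum_{m\ge0}Q_{\Psi_m},\qquad
\Psi_m=(P_{j_{m+1}}-P_{j_m})\Phi,\qquad\|\Psi_m\|_\infty\le\omega_{j_m}.
\end{equation}
If $\Sigma_{\Drm}<\infty$, then the choice $j_m=m$ and \eqref{eqn:sumD} give $\nu^u_{\Drm}(Q)<\infty$.

Suppose now that $\Sigma_1<\infty$. In this case, choose $j_{m+1}=\min\{j:\omega_j\le\omega_{j_m}/2\}$. Fix $m$, and write $q=j_{m+1}$ and $\Psi=\Psi_m$. Let $\pi_i\tau$ be a point of $\Gamma_{2^i}$ nearest to $\tau$, so that $\|\Psi(\tau)-\Psi(\pi_i\tau)\|\le\omega_{2^i}$. We have
\[
\Psi(\tau)=\Psi(\pi_0\tau)+\sum_{i=0}^{q-2}\big[\Psi(\pi_{i+1}\tau)-\Psi(\pi_i\tau)\big]+\big[\Psi(\tau)-\Psi(\pi_{q-1}\tau)\big].
\]
As $\tau$ varies, the first term takes at most two values, of norm at most $\omega_0\le2\omega_1$. The $i$-th term of the sum takes at most $2^{3\cdot2^i}$ values, of norm at most $2\omega_{2^i}$. The last term has norm at most $\omega_{2^{q-1}}$, and $\Psi$ takes values in a space of dimension at most $2^q$. Use $\Ebb\|\gamma\|\le2^{q/2}$ for the last term and \eqref{eqn:max} for the others. This gives, with an absolute constant $C$,
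\[
w(\Psi_m)\le C\sum_{0\le i<j_{m+1}}2^{i/2}\omega_{2^i}.
\]
Given $i$, let $m(i)$ be the least $m$ with $j_{m+1}>i$. The definition of $j_{m+1}$ implies $\omega_{j_{m(i)}}<2\omega_i$, and the numbers $\omega_{j_m}$ decrease at least by half at each step. Therefore,
\[
\sum_m\|\Psi_m\|_\infty\,w(\Psi_m)\le C\sum_{i\ge0}2^{i/2}\omega_{2^i}\sum_{m\ge m(i)}\omega_{j_m}\le4C\Sigma_1 .
\]
From \eqref{eqn:blocks} and \eqref{eqn:sumwidth}, we conclude that $\nu^u_1(Q)<\infty$.

\textbf{Part II (necessity):} We join two curves into one feature map. The first forces the function $\psi$ of Lemma~\ref{lem:obst} to be large in certain finite-dimensional subspaces. The second visits enough directions in those subspaces for the envelope \eqref{eqn:envelope} to detect this.

\emph{Step 1: weights.} There are $\eta_j\ge0$, $j\ge0$, such that
\begin{equation}\label{eqn:eta}
\sum_j\eta_j^2\min(1,4^jh^2)\le2\omega(h)^2\quad(0\le h\le1),\qquad
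\sum_j\eta_j^2\min(1,4^{j-l})\ge\omega_l^2\quad(l\in\Zbb_+).
\end{equation}
Indeed, $\rho(x)=\omega(\sqrt x)^2$ is nondecreasing and $\rho(x)/x$ is nonincreasing. Hence the concave nondecreasing function $\bar\rho(x)=\inf_{0<y\le1}\rho(y)(1+x/y)$ satisfies $\rho\le\bar\rho\le2\rho$. Let $s_j$ be the slope of its chord over $[4^{-j-1},4^{-j}]$, and put $s_{-1}=0$. The sequence $(s_j)$ is nondecreasing, so we can define $\eta_j^2=4^{-j}(s_j-s_{j-1})$. Then
\[
\sum_j\eta_j^2\min(1,4^jx)=\int_0^x\sum_{j:\,4^{-j}>y}(s_j-s_{j-1})\drm y
\]
is the piecewise affine interpolant of $\bar\rho$ at the points $4^{-l}$. It lies below $\bar\rho$ and equals $\bar\rho$ at those points, which proves \eqref{eqn:eta}.

\emph{Step 2: the first curve.} Let $\Es$ be the space of square summable complex sequences indexed by $n\ge1$, with the real part of the usual inner product. Define
\[
\Phi_1(\tau)=\big(\alpha_ne^{2\pi\irm n\tau}\big)_{n\ge1},\qquad\alpha_n=2^{-j/2}\eta_j\quad\text{for }2^j\le n<2^{j+1}.
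\]
With $h=|\tau-\sigma|\le1$, it follows from \eqref{eqn:eta} that
\[
\|\Phi_1(\tau)-\Phi_1(\sigma)\|^2\le\sum_j\eta_j^2\min\big(4,16\pi^24^jh^2\big)\le32\pi^2\omega(h)^2 .
\]
Let $\mathscr F_j$ consist of the sequences supported on $n<2^{j+1}$. For $0\le l<2^j$, let $v_{j,l}$ be the component of $\Phi_1(l2^{-j})$ orthogonal to $\mathscr F_j$. Each $v_{j,l}$ has norm $\theta_j=(\sum_{i>j}\eta_i^2)^{1/2}$. For fixed $j$, these vectors are mutually orthogonal, because $e^{2\pi\irm n(l-l')2^{-j}}$ sums to zero over $2^i\le n<2^{i+1}$ when $i>j$ and $l\ne l'$. Let $\Es_j$ be the real span of $\mathscr F_j$ and the $v_{j,l}$, and let $\Pi_j$ be the orthogonal projection onto $\Es_j$. Note that $\dim\Es_j\le5\cdot2^j$.

\emph{Step 3: the second curve.} By the usual volume bound, the unit sphere of $\Es_j$ contains a $\frac12$-net $\mathcal N_j$ with $|\mathcal N_j|\le5^{5\cdot2^j}\le2^{12\cdot2^j}$. It satisfies
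\begin{equation}\label{eqn:net}
\max_{z\in\mathcal N_j}\inner{y}{z}\ge\tfrac12\|\Pi_jy\|,\qquad y\in\Es .
\end{equation}
Put $\ell_j=2^{-2^{j+4}}$, so that $\ell_j/\ell_{j+1}=2^{16\cdot2^j}\ge2|\mathcal N_j|$. Start from $[0,\ell_0]$ as generation zero. Inside each interval of generation $j$, place $|\mathcal N_j|$ closed intervals of length $\ell_{j+1}$, beginning at its left endpoint and separated by gaps of length $\ell_{j+1}$. Label them by the elements of $\mathcal N_j$. The resulting Cantor set $\mathcal C$ contains $0$, and its points $\tau$ correspond bijectively to the sequences $(z_j(\tau))_j\in\prod_j\mathcal N_j$. With $a_j=\omega(\ell_{j+1})=\omega_{2^{j+5}}$, define
\[
\Phi_2(\tau)=\sum_{j\ge0}(a_j-a_{j+1})\,z_j(\tau),\qquad\tau\in\mathcal C .
\]
If the labels of $\tau$ and $\sigma$ first differ at index $j$, then $|\tau-\sigma|\ge\ell_{j+1}$. Thus $\|\Phi_2(\tau)-\Phi_2(\sigma)\|\le2a_j\le2\omega(|\tau-\sigma|)$.

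\emph{Step 4: the kernel.} Set $\Phi=\Phi_2$ on $\mathcal C$, and $\Phi(\tau)=\Phi_1(2\tau-1)$ on $[\frac12,1]$. Both pieces are bounded and their domains are at least $\frac14$ apart. So there is $A>0$ such that $\|\Phi(\tau)-\Phi(\sigma)\|\le A\,\omega(|\tau-\sigma|)$ on $\mathcal C\cup[\frac12,1]$. Extend $\Phi$ affinely across each gap of this closed set in $[0,1]$. Since $\omega(h)/h$ is nonincreasing, the same bound holds within the closure of each gap. By the triangle inequality, it holds on $[0,1]$ with $3A$ in place of $A$. Hence $(3A)^{-2}Q_\Phi\in\Qs_\omega$, and it suffices to exclude realizations of $Q_\Phi$.

\emph{Step 5: the lower bounds.} Let $(\kk,u)$ realize $Q_\Phi$ with $\|u\|_\infty\le1$, and let $\psi=(\psi_n)_n$ be given by Lemma~\ref{lem:obst}. Put $M_j=\int\|\Pi_j\psi(s)\|\drm s$ and $U(\tau,s)=u(\frac{1+\tau}2-s)$. By \eqref{eqn:psi},
\[
\int\psi_n(s)U(\tau,s)\drm s=\alpha_ne^{2\pi\irm n\tau},\qquad\tau\in[0,1].
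\]
Since $\psi_n$ is integrable, Fubini's theorem gives $\alpha_n=\int\psi_n(s)\hat U_n(s)\drm s$, where $\hat U_n(s)=\int_0^1U(\tau,s)e^{-2\pi\irm n\tau}\drm\tau$. Bessel's inequality gives $\sum_n|\hat U_n(s)|^2\le1$. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eqn:bessel}
\sum_{i\le j}2^{i/2}\eta_i=\sum_{n<2^{j+1}}\alpha_n\le\int\Big(\sum_{n<2^{j+1}}|\psi_n(s)|^2\Big)^{1/2}\drm s\le M_j .
\end{equation}
If $\theta_j>0$, apply \eqref{eqn:psi} at the time $(1+l2^{-j})/2$ with $h=v_{j,l}/\theta_j$. This gives $\int|\inner{\psi(s)}{h}|\drm s\ge\theta_j$. These $2^j$ vectors $h$ are orthonormal in $\Es_j$, so
\begin{equation}\label{eqn:tail}
2^{j/2}\theta_j\le2^{-j/2}\sum_{l}\int|\inner{\psi(s)}{v_{j,l}/\theta_j}|\drm s\le M_j .
\end{equation}
The bound $2^{j/2}\theta_j\le M_j$ is trivial if $\theta_j=0$. From \eqref{eqn:eta}, we have $\omega_l\le\sum_{i\le j}\eta_i\min(1,2^{i-l})+\theta_j$. Moreover, $\sum_{l\ge0}2^{l/2}\min(1,2^{i-l})\le6\cdot2^{i/2}$ and $\sum_{l\le j}2^{l/2}\le4\cdot2^{j/2}$. Combining these inequalities with \eqref{eqn:bessel} and \eqref{eqn:tail} yields
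\begin{equation}\label{eqn:Mj}
\sum_{l=0}^j2^{l/2}\omega_l\le10M_j,\qquad j\ge0 .
\end{equation}
By \eqref{eqn:psibounds}, we have $M_j\le\|\kk\|_{\Drm}^{1/2}$. Thus $\kk$ cannot be DSRI when $\Sigma_{\Drm}=\infty$.

Finally, the labels of a point of $\mathcal C$ can be chosen independently of one another. It follows from \eqref{eqn:net} that, for each $t$,
\[
\max_{\tau\in\mathcal C}\inner{\psi(t)}{\Phi(\tau)}\ge\frac12\sum_j(a_j-a_{j+1})\|\Pi_j\psi(t)\| .
\]
Integrate in $t$, and use \eqref{eqn:psibounds}, \eqref{eqn:Mj} and $a_j\to0$. We obtain
\[
20\|\kk\|_1\ge\sum_{j\ge0}(a_j-a_{j+1})\sum_{l=0}^j2^{l/2}\omega_l
=\sum_{l\ge0}2^{l/2}\omega_l\,\omega_{2^{l+5}}
\ge2^{-5/2}\sum_{l\ge5}2^{l/2}\omega_l\,\omega_{2^l},
\]
where the last step uses $\omega_l\ge\omega_{l+5}$. Thus $\kk$ cannot be integrable when $\Sigma_1=\infty$.
\end{proof}

For $\omega(h)=h^\alpha$ with $0<\alpha\le1$, condition \eqref{eqn:test1} always holds, while \eqref{eqn:test2} holds exactly when $\alpha>\frac12$. For a modulus of order
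\[
\big(\ln\tfrac1h\big)^{-1/2}\big(\ln\ln\tfrac1h\big)^{-\beta}\qquad\text{as }h\to0,
\]
condition \eqref{eqn:test1} holds exactly when $\beta>\frac12$. It is therefore strictly weaker than Fernique's condition $\int_1^\infty\omega(e^{-x^2})\drm x<\infty$, which requires $\beta>1$. The theorem has the following consequence for the estimator.

\begin{corollary}\label{cor:fit}
For every rich continuous-time input $u$, there is a stable Mercer kernel $\kk$ with the following property. For any integrable kernel $\kk'$, any $u'\in\Linf$ and any $\lambda,\lambda'>0$, the triples $(\kk,u,\lambda)$ and $(\kk',u',\lambda')$ give different fitted outputs on $[0,1]$ for some output data with sampling times in $[0,1]$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, some Mercer kernel $Q$ on $[0,1]$ has no integrable realization. By Theorem~\ref{thm:stable}, it is realized by $(\kk,u)$ for a stable $\kk$. For the single measurement $y_1=1$ at $t_1=\sigma$, formula \eqref{eqn:fit} reads $\hat y(\tau)=\Ok(\tau,\sigma)/(\Ok(\sigma,\sigma)+\lambda)$. Hence $\Ok(\tau,\sigma)/\lambda=\hat y(\tau)/(1-\hat y(\sigma))$. If the fitted outputs always agreed, then $(\frac{\lambda}{\lambda'}\kk',u')$ would realize $Q$, which is impossible.
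\end{proof}

Theorem~\ref{thm:main} concerns whole classes $\Qs_\omega$. An individual kernel may be realizable however rough it is, as the first item below shows.

\begin{corollary}\label{cor:examples}
Let $u$ be rich and let $Q$ be a Mercer kernel on $[0,1]$.\\
\emph{i)} If $Q(\tau,\sigma)=\int_{\Rbb_+}\cos(\xi(\tau-\sigma))\drm\mu(\xi)$ for a finite positive measure $\mu$, then $\nu_1^u(Q)\le7Q(0,0)$.\\
\emph{ii)} Let $X$ be a centered Gaussian process with covariance $Q$. If $W=\sup_F\Ebb\max_{\tau\in F}|X_\tau|<\infty$, where $F$ ranges over the finite subsets of $[0,1]$, then $\nu_1^u(Q)<\infty$.\\
\emph{iii)} The Brownian kernel $\min(\tau,\sigma)$ is realized by $u$ and an integrable kernel. It is not realized by any DSRI kernel with any bounded input.
\end{corollary}
\begin{proof}
See Appendix~\ref{apn:examples}.
\end{proof}

\section{Conclusion}
With a rich input, stability places no restriction on the output kernel over a compact observation set, beyond being a Mercer kernel. Integrability does, because it puts all representers under one integrable envelope. We have shown that this restriction has worst-case cost of order $\sqrt{\log n}$ for $n$ observation times, and that on an interval it is governed exactly by the test \eqref{eqn:test1}. For DSRI kernels, the corresponding answers are $n$ and \eqref{eqn:test2}. The constructions draw on the remote past of the input, so they do not cover experiments that start from rest. The lower bounds do cover such experiments. We have not determined the best constants in Theorem~\ref{thm:finite}, nor a necessary and sufficient condition for an individual kernel to have an integrable realization.

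\appendices
\section{Proof of Lemma~\ref{lem:cont}}\label{apn:cont}
By \eqref{eqn:O}, the output kernel is symmetric and positive semidefinite. It remains to prove continuity when $\Tbb=\Rbb_+$. A weakly null sequence in $\Hk$ tends to zero pointwise, and also weakly in $\Lone$. By the Dunford--Pettis and Vitali theorems, it tends to zero in the norm of $\Lone$. Thus the unit ball of $\Hk$, extended by zero to $\Rbb$, is compact in $L^1(\Rbb)$. Translations converge uniformly on compact subsets of $L^1(\Rbb)$. Therefore,
\[
\|\varphi_\tau-\varphi_\sigma\|_{\Hk}\le\|u\|_\infty\sup_{\|g\|_{\Hk}\le1}\|g(\cdot+\tau-\sigma)-g\|_{L^1(\Rbb)}\to0\qquad\text{as }\tau-\sigma\to0 .
\]
\qed

\section{Proof of Lemma~\ref{lem:rich}}\label{apn:rich}
By extension of continuous functions and separability, it suffices to treat the sets $I=[0,T]\cap\Tbb$ with integer $T$, and countably many $a$, $\varepsilon$ and $S$. So we may fix all of these.

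In discrete time, each $z\in\{\pm1\}^I$ almost surely equals $(u(\tau-s_z))_{\tau\in I}$ for some $s_z>S$. Write $a$ as a convex combination of the vectors $z$, and let $b$ be the same combination of unit pulses at the lags $s_z$. Then $\Lu{\tau}(b)=a(\tau)$ on $I$.

In continuous time, extend $a$ to a uniformly continuous function from $\Rbb$ to $[-1,1]$. Choose a continuous probability density $\chi$ on $\Rbb$, supported in $[0,1]$, with $\|\chi*a-a\|_\infty\le\varepsilon/3$. Divide $[-1,T]$ into $N$ equal cells, and let $p_N$ be a $\pm1$-valued step function with the same mean as $a$ on each cell. Since $\chi$ is uniformly continuous, $\chi*p_N\to\chi*a$ uniformly on $[0,T]$. Fix $p=p_N$ for which the error is at most $\varepsilon/3$.

Consider the event that $u(\cdot-s)$ has the same number of switches as $p$ in $(-1,T)$, each within $\delta$ of the corresponding switch of $p$. Its probability is positive and does not depend on $s$. These events are independent when $s$ runs over the multiples of $T+2$, so almost surely one of them occurs with $s>S$. If $\delta$ is small enough, then on this event
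\[
\int_{-1}^T|\zeta u(r-s)-p(r)|\drm r\le\frac{\varepsilon}{3\|\chi\|_\infty}
\]
for a suitable $\zeta\in\{\pm1\}$. The function $b=\zeta\chi(\cdot-s)$ has the required properties.
\qed

\section{Proof of Lemma~\ref{lem:lift}}\label{apn:lift}
Put $R=\|\Phi\|_\infty$. We first prove an approximate version. For every $\delta>0$, there is a continuous, compactly supported $x$, vanishing on $[0,S]$, such that
\begin{equation}\label{eqn:approx}
\int|\inner{x(s)}{h}|\drm s\le R\|h\|\quad(h\in\Es),\qquad
\max_{\tau\in I}\Big\|\Phi(\tau)-\int x(s)u(\tau-s)\drm s\Big\|\le\delta .
\end{equation}
If $R=0$, then $x=0$ satisfies both \eqref{eqn:approx} and the lemma, so assume $R>0$. Since $\Phi(I)$ is compact, there is a finite-rank orthogonal projection $P$ with $\|\Phi-P\Phi\|_\infty\le\delta/3$. Let $\gamma$ be standard Gaussian in the range of $P$, and set
\[
\xi_\tau=R^{-1}\|P\Phi(\tau)\|\sgn\inner{\gamma}{P\Phi(\tau)} .
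\]
Then $|\xi_\tau|\le1$ and $P\Phi(\tau)=\kappa R\,\Ebb[\xi_\tau\gamma]$. At each fixed point of $I$, the map $\tau\mapsto\xi_\tau$ is almost surely continuous.

Choose a finite partition $(A_l)$ into events of positive probability such that the conditional expectation $\bar\gamma$ of $\gamma$ on this partition satisfies $\kappa R\,\Ebb\|\gamma-\bar\gamma\|\le\delta/3$. Define $a_l(\tau)=\Ebb[\xi_\tau\mid A_l]$ and $c_l=\kappa R\,\Ebb[\gamma\mathbf 1_{A_l}]$. By dominated convergence, each $a_l:I\to[-1,1]$ is continuous. The vector $\sum_la_l(\tau)c_l=\kappa R\,\Ebb[\xi_\tau\bar\gamma]$ is within $\delta/3$ of $P\Phi(\tau)$, and
\[
\sum_l|\inner{c_l}{h}|\le\kappa R\,\Ebb|\inner{\gamma}{h}|\le R\|h\| .
\]
Since $u$ is rich, we can choose continuous, compactly supported $b_l$, vanishing on $[0,S]$, with $\|b_l\|_1\le1$ and $\sum_l\|c_l\|\max_\tau|\Lu{\tau}(b_l)-a_l(\tau)|\le\delta/3$. Then $x=\sum_lb_lc_l$ satisfies \eqref{eqn:approx}.

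We remove the error by iteration. Put $\Phi^{(0)}=\Phi$. Given $\Phi^{(m)}$, apply \eqref{eqn:approx} to it, with $S+m$ in place of $S$ and with $\delta=\varepsilon R2^{-m-1}$. Call the resulting function $x_m$, and let $\Phi^{(m+1)}$ be the residual, which is continuous on $I$. The sum $x=\sum_mx_m$ is locally finite, and hence continuous. Since $\sum_m\|\Phi^{(m)}\|_\infty\le(1+\varepsilon)R$, the series $\sum_m\inner{x_m(\cdot)}{h}$ converges in $\Lone$, and \eqref{eqn:lift} follows.

Let $\Es'$ be the closed span of the range of $x$. The map $h\mapsto\inner{x(\cdot)}{h}$ is unitary from $\Es'$ onto $\Hk$. So $\kk$ is stable, with the stated bound on $\|\kk\|_{\Srm}$. Taking $h\perp\Es'$ in \eqref{eqn:lift} shows that $\Phi(\tau)\in\Es'$. The same identity then gives $\varphi_\tau=\inner{x(\cdot)}{\Phi(\tau)}$, and therefore $\Ok=Q_\Phi$ on $I\times I$.
\qed

\section{Proof of Lemma~\ref{lem:sum}}\label{apn:sum}
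Index the terms by $m\ge1$. Apply Lemma~\ref{lem:lift} to $\Psi_m$ with $\varepsilon=0.1$ and $S=m$, obtaining $x_m$ and $\kk_m$. With $\gamma$ standard Gaussian in the target space of $\Psi_m$, it follows from \eqref{eqn:lift} that
\begin{align*}
\|\kk_m\|_{\Drm}^{1/2}&=\int\|x_m(s)\|\drm s=\kappa\,\Ebb\int|\inner{x_m(s)}{\gamma}|\drm s\le1.1\,\kappa\sqrt{d_m}\,R_m\le\sqrt{2d_m}\,R_m,\\
\|\kk_m\|_1&=\iint|\inner{x_m(s)}{x_m(t)}|\drm s\drm t\le1.1\,R_m\int\|x_m(t)\|\drm t\le2\sqrt{d_m}\,R_m^2 .
\end{align*}
The sum $\kk=\sum_m\kk_m$ is locally finite, so it is a Mercer kernel. It satisfies $\|\kk\|_1\le\sum_m\|\kk_m\|_1$ and $\|\kk\|_{\Drm}^{1/2}\le\sum_m\|\kk_m\|_{\Drm}^{1/2}$. If the right-hand side of \eqref{eqn:sumD} or \eqref{eqn:sumrank} is finite, then $\sum_m\|\kk_m\|_1<\infty$. We can then integrate term by term in \eqref{eqn:O}, which shows that $(\kk,u)$ realizes $Q$. This proves \eqref{eqn:sumD} and \eqref{eqn:sumrank}.

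To prove \eqref{eqn:sumwidth}, we split each term further. Fix a nonzero $\Psi=\Psi_m$, and put $R=R_m$, $w=w(\Psi)$ and $d=\lceil w^2/R^2\rceil$. Since $R\le\kappa w$, we have $w\le R\sqrt d\le(1+\kappa^2)^{1/2}w$. Let $G$ be a standard Gaussian matrix with $d$ rows, and let $Z=\|G\Psi\|_\infty$. By \eqref{eqn:chevet},
\[
\Ebb Z^2\le(R\sqrt d+w)^2+R^2\le9w^2 .
\]
The random vector $(G^{\mathsf T}G/d,Z^2)$ is finite-dimensional and has mean $(\eye,\Ebb Z^2)$. Hence there are finitely many matrices $G_l$ and convex weights $p_l$ such that
\[
\frac1d\sum_lp_lG_l^{\mathsf T}G_l=\eye,\qquad\sum_lp_l\|G_l\Psi\|_\infty^2\le9w^2 .
\]
The $\Rbb^d$-valued maps $\Theta_l=\sqrt{p_l/d}\,G_l\Psi$ satisfy $Q_\Psi=\sum_lQ_{\Theta_l}$ and
\[
2\sum_l\sqrt d\,\|\Theta_l\|_\infty^2\le\frac{18w^2}{\sqrt d}\le18Rw .
\]
Applying \eqref{eqn:sumrank} to the refined decomposition of $Q$ gives \eqref{eqn:sumwidth}.
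\qed

\section{Proof of Lemma~\ref{lem:obst}}\label{apn:obst}
The families $(\Phi(\tau))_{\tau\in I}$ and $(\varphi_\tau)_{\tau\in I}$ have the same inner products. Hence $\Phi(\tau)\mapsto\varphi_\tau$ extends to a linear isometry from the closed span of $\Phi(I)$ into $\Hk$. Extend it by zero on the orthogonal complement to obtain $J:\Es\to\Hk$, and put $\psi(t)=J^*\kk_t$. This function is continuous, and $\|\psi(t)\|\le\kk(t,t)^{1/2}$, which gives the second bound in \eqref{eqn:psibounds}.

The reproducing property gives $\inner{\psi(\cdot)}{h}=Jh\in\Hk\subseteq\Lone$. Thus the left-hand side of \eqref{eqn:psi} equals $\inner{J\Phi(\tau)}{Jh}_{\Hk}=\inner{\Phi(\tau)}{h}$. Finally, $\inner{\psi(t)}{\Phi(\tau)}=\varphi_\tau(t)$, so the first bound in \eqref{eqn:psibounds} follows from \eqref{eqn:envelope}.
\qed

\section{Proof of Corollary~\ref{cor:examples}}\label{apn:examples}
\emph{i)} For $m\in\Zbb_+$, let $\mu_m$ be the restriction of $\mu$ to $[m,m+1)$, with total mass $|\mu_m|$. Regard the complex space $L^2(\mu_m)$ as a real Hilbert space, and let $\Lambda_m(\tau)$ be the function $\xi\mapsto e^{\irm\xi\tau}$. Then $Q=\sum_mQ_{\Lambda_m}$. Let $V_r$ be the subspace of complex polynomials of degree less than $r$, with $V_0=\{0\}$. Taylor expansion about $\xi=m$ shows that $\Lambda_m(\tau)$ is within $|\mu_m|^{1/2}/r!$ of $V_r$, for $\tau\in[0,1]$. Hence $\Lambda_m$ is the orthogonal sum of its components in the spaces $V_{r+1}\ominus V_r$. These spaces have real dimension at most two, and the $r$-th component has norm at most $|\mu_m|^{1/2}/r!$. By \eqref{eqn:sumrank},
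\[
\nu_1^u(Q)\le2\sqrt2\sum_m|\mu_m|\sum_{r\ge0}(r!)^{-2}\le7Q(0,0).
\]

\emph{ii)} Write $Q=Q_\Phi$. Let $P$ be a finite-rank orthogonal projection and let $F\subset[0,1]$ be finite. Take $\gamma$ standard Gaussian in a finite-dimensional space that contains $\Phi(F)$ and the range of $P$. Then $\inner{\gamma}{P\Phi(\tau)}$ is the conditional expectation of $\inner{\gamma}{\Phi(\tau)}$ given $P\gamma$, for $\tau\in F$. Jensen's inequality and monotone convergence in $F$ give $w(P\Phi)\le W$. By compactness, there are increasing finite-rank projections $P_m$, $m\ge0$, with $\|(\eye-P_m)\Phi\|_\infty\le2^{-m}$. The claim follows from \eqref{eqn:sumwidth}, applied to $P_0\Phi$ and the maps $(P_{m+1}-P_m)\Phi$.

\emph{iii)} The Brownian kernel belongs to $\Qs_\omega$ for $\omega(h)=\sqrt h$, so Theorem~\ref{thm:main} gives an integrable realization. Its Mercer expansion provides the feature map $\Phi(\tau)=(\alpha_nf_n(\tau))_{n\ge1}$. Here $\alpha_n=1/((n-\frac12)\pi)$, and the functions $f_n(\tau)=\sqrt2\sin(\tau/\alpha_n)$ are orthonormal in $L^2[0,1]$. For any realization with $\|u\|_\infty\le1$, Lemma~\ref{lem:obst} gives
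\[
\alpha_n=\int\psi_n(s)\int_0^1u(\tau-s)f_n(\tau)\drm\tau\drm s .
\]
As in \eqref{eqn:bessel}, it follows that $\sum_n\alpha_n\le\int\|\psi(s)\|\drm s\le\|\kk\|_{\Drm}^{1/2}$. The series diverges, so $\kk$ is not DSRI.
\qed

\end{document}
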